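\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\RE{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\SCal{\mathcal{S}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Diag}{diag}

\begin{document}

\title{A cube-root law for deterministic Riccati-based \\
min-max control of multi-model linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-max linear-quadratic control of $K$ plants with a common piecewise constant
input can be computed in two stages: a Riccati equation is solved for given weights on
the plants, and the weights are optimized over a simplex. This paper asks how many Riccati
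solves the scheme requires. We consider deterministic methods that learn about the plants
only through the controls, trajectories and costs produced by these solves. For each such
method with a budget of $T \le K/16$ solves, we construct $K$ scalar integrators with
time-varying gains on which the returned control is no better than the zero control,
although the optimal cost is smaller by a factor of more than $1 + K/(400T^3)$. Relative
accuracy $\eps \in [K^{-2},1]$ therefore requires order $(K/\eps)^{1/3}$ solves in the
worst case. An explicit algorithm attains this order when
$K^{-1/2}(\ln K)^{3/2} \le \eps \le 1$. A second, less practical method attains it on the
whole range up to a factor $(\ln K)^{2/3}$.
\end{abstract}

\section{Introduction}

When a plant is only known to be one of $K$ linear models, a natural choice of input is the
one that minimizes the largest of the $K$ quadratic costs. The robust maximum
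principle~\cite{BP} shows that this input also minimizes a suitable convex combination of
the costs. For piecewise constant inputs, Miranda, Casta\~nos and Poznyak~\cite{MCP} turn
this fact into a two-stage procedure. An extended Riccati equation gives the best control
for a weight vector $\mu$, and an outer iteration adjusts $\mu$. Their outer iteration uses
$2K$ Riccati solves per step, and no convergence rate is given.

The same decomposition appears in regression, where it goes back to Lawson~\cite{Lawson}.
That about $K^{1/3}$ weighted least-squares problems suffice at fixed accuracy was
discovered for network flows in~\cite{CKMST} and extended to regression in~\cite{CMMP}.
For $\ell_\infty$ regression with relative accuracy $\eps$, the reweighting method
of~\cite{EV} tests a target value with
$O(K^{1/3}\eps^{-2/3}\ln(1/\eps) + \eps^{-2}\ln K)$ solves. The accelerated methods
of~\cite{Ball,JLS} and, for maxima of general least-squares costs, of~\cite{MP} solve more
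general linear systems. Up to logarithms, the best bound in these references is
$\min\{K,d\}^{1/3}\eps^{-2/3}$, with $d$ the number of decision variables.

The published lower bounds known to us concern other settings. References~\cite{GK,KY}
treat weighted-sum oracles for resource sharing and for packing and covering programs, which
lack the least-squares structure. Reference~\cite{Ball} treats local minimization of an
arbitrary convex function. For smooth functions on the $\ell_1$ ball, the error after $T$
gradient queries is at least of order $T^{-3}$~\cite{GN}. This rate was recently attained
for quadratics in~\cite{Ouyang} and, up to logarithms, in general in~\cite{Loginov}. That
lower bound does not apply directly here, because the optimal weighted cost is a special
rational function of $\mu$, and a Riccati solve reveals much more than its gradient.

Our aim is to find how far the two-stage procedure can be improved by \emph{any}
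deterministic outer iteration, in terms of both $K$ and $\eps$.

\paragraph*{Main Contribution.}
Theorem~\ref{th:lower} in Section~\ref{sec:lower} states that a deterministic method which
sees the plants only through $T \le K/16$ Riccati solves has worst-case relative error above
$K/(400T^3)$. This holds in exact arithmetic, for first-order plants with $T+1$ control
levels, and even if the method chooses the initial state of every plant in every solve. The
number of solves that is necessary thus grows from order $K^{1/3}$ at $\eps = 1$ to order
$K$ at $\eps = K^{-2}$.

Section~\ref{sec:upper} shows that the exponents of $K$ and $\eps$ are both correct.
Theorem~\ref{th:alg} gives an explicit algorithm that matches the lower bound up to an
absolute constant for $K^{-1/2}(\ln K)^{3/2} \le \eps \le 1$. Theorem~\ref{th:full} matches
it up to $(\ln K)^{2/3}$ for $K^{-2} \le \eps \le 1$. Both use scalar weights only, and both
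improve the factor $\eps^{-2/3}$ in the bounds in terms of $K$ quoted above.

We close with an example showing that, at fixed accuracy, randomization does not remove the
factor $K^{1/3}$ when the solves start from the given initial state and are only guaranteed
up to a fixed tolerance.

\section{Problem Formulation}

Consider $K \ge 2$ plants
\begin{equation} \label{eq:plants}
 \dot x^\alpha = A^\alpha(t) x^\alpha + B^\alpha(t) u \;, \quad
 x^\alpha(t_0) = x_0 \in \RE^n \;, \quad \alpha = 1,\ldots,K \;,
\end{equation}
with costs
\begin{displaymath}
 \frac12 x^\alpha(t_N)^\top G x^\alpha(t_N) + \frac12 \int_{t_0}^{t_N}
 \left( x^{\alpha\top} Q(t) x^\alpha + u^\top R(t) u \right) \mathrm{d}t \;,
\end{displaymath}
where $G \ge 0$, $Q(t) \ge 0$ and $R(t)$ is uniformly positive definite. The switching times
$t_0 < \cdots < t_N$ are given, and $u(t) = v_k \in \RE^m$ on $[t_{k-1},t_k)$. We identify
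$u$ with $v = (v_1,\ldots,v_N)$, write $W^\alpha(v)$ for the cost of plant $\alpha$, and set
\begin{displaymath}
 J(v) = \max_\alpha W^\alpha(v) \;, \qquad J^* = \min_v J(v) \;.
\end{displaymath}
We assume $J^* > 0$, since otherwise minimizing the average cost solves the problem. The
state is affine in $v$, so
\begin{equation} \label{eq:norm}
 W^\alpha(v) = \| y^\alpha(v) \|^2
\end{equation}
for an affine map $y^\alpha$ into a Hilbert space. In particular, $\sqrt{W^\alpha}$ is convex.

Let $\SCal$ be the probability simplex in $\RE^K$. For nonzero $\mu \ge 0$ put
\begin{displaymath}
 \varphi(\mu) = \min_v \sum_\alpha \mu_\alpha W^\alpha(v) \;,
\end{displaymath}
and let $v(\mu)$ be the unique minimizer. Clearly $\varphi \le J^*$ on $\SCal$. According
to~\cite[Theorem~1]{MCP} and its proof, $\max_\SCal \varphi = J^*$ and
$\varphi(\mu) = \frac12 \mathbf{x}_0^\top \mathbf{P}_0(\mu) \mathbf{x}_0$. Here
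$\mathbf{x}_0$ consists of $K$ copies of $x_0$, and $\mathbf{P}_0(\mu)$ solves the
discrete-time Riccati equation of the extended system obtained by stacking the plants.

\subsection{Admissible Methods}

A \emph{Riccati solve} takes a weight vector $\mu \in \SCal$ and an extended initial state
$\xi \in \RE^{nK}$. It returns the control that minimizes the $\mu$-weighted cost from $\xi$,
the $K$ resulting trajectories, the $K$ individual costs and the initial costate
$\mathbf{P}_0(\mu)\xi$. Unnormalized nonnegative weights are covered by scaling.

A \emph{Riccati method} knows $K$, the dimensions, the switching times, $x_0$, $G$, $Q$ and
$R$, but has access to the plants only through Riccati solves. It may choose each solve as
any function of the earlier answers, and it may return any control. Computation between
solves is not counted.

\begin{remark}
For $\xi = \mathbf{x}_0$, the vector of individual costs equals $\nabla\varphi(\mu)$ by
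Danskin's theorem. One solve thus gives the gradient that is approximated in~\cite{MCP} by
finite differences. Projected gradient, multiplicative weights, bundle and cutting-plane
iterations on $\mu$ are all Riccati methods. Methods that read the system matrices or the
whole matrix $\mathbf{P}_0(\mu)$, or that use matrix-valued weights, are not. The lower
bound concerns the two-stage procedure, and says nothing about those methods.
\end{remark}

\subsection{Problem Statement}

Let $T^*(K,\eps)$ be the least $T \ge 1$ for which some deterministic Riccati method with at
most $T$ solves returns a control $\hat v$ with $J(\hat v) \le (1+\eps)J^*$ on every problem
with $K$ plants, whatever $n$, $m$ and $N$ are. We will prove that, for
$K^{-2} \le \eps \le 1$,
\begin{equation} \label{eq:summary}
 \frac1{16}\Big(\frac K\eps\Big)^{1/3} < T^*(K,\eps) \le
 \min\left\{ 74\Big(\frac K\eps\Big)^{1/3} + \frac{50\ln K}{\eps} + 1 ,\;
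 C\Big(\frac{K\ln^2 K}{\eps}\Big)^{1/3} \right\} ,
\end{equation}
where $C$ is an absolute constant. Below, $\|\cdot\|$ is the Euclidean norm, $e_i$ is a
canonical basis vector and $\one$ is the vector of ones.

\section{Lower Bound for the Min-Max Problem} \label{sec:lower}

The hard families consist of scalar integrators,
\begin{equation} \label{eq:integrators}
 \dot x^\alpha = -b^\alpha(t) u \;, \quad x_0 = 1 \;, \quad t_k = k \;, \quad
 N = T+1 \;, \quad G = R = 2 \;, \quad Q = 0 \;,
\end{equation}
whose gains are constant between switches. Let $b_k \in \RE^K$ collect the gains on the
$k$-th interval and let $B = [\,b_1 \ \cdots \ b_{T+1}\,]$. Then
\begin{equation} \label{eq:intcost}
 W^\alpha(v) = (\one - Bv)_\alpha^2 + \|v\|^2 \;.
\end{equation}

We will fix one column of $B$ per solve and keep all later columns orthogonal to the
costates already returned. Hiding data by orthogonality is the classical device
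of~\cite{Nem}. The difficulty here is to meet two opposing requirements: the first $T$
columns must be useless for the worst plant, and all $T+1$ columns together must steer every
plant to zero with little effort.

\subsection{Directions that the weighted cost overlooks}

The next lemma reconciles these requirements. It produces vectors that are small for the
weights tried by the method, yet all have mean one for a single weight vector $\pi$.

\begin{lemma} \label{lem:select}
Let $T \ge 1$, $K \ge 16T$, $p = \lfloor K/2 \rfloor$ and $\sigma = 6T/\sqrt p$. Suppose
that in round $j = 1,\ldots,T$ we are given $\mu^j \in \SCal$ and a subspace
$V_j \subset \RE^K$ of codimension at most $j+1$, both possibly depending on our earlier
choices. We can choose $w_j \in V_j$ in round $j$ so that
\begin{equation} \label{eq:small}
 w_j^\top \Diag(\mu^j) w_j \le \sigma^2 \;,
\end{equation}
and so that, after the last round, some $\pi \in \SCal$ satisfies $\pi^\top w_j = 1$ for
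all $j$.
\end{lemma}

\begin{proof}
Define $E : \RE^p \to \RE^K$ by $Eg = (g,-g)$, with a zero appended if $K$ is odd. We
construct mutually orthogonal vectors $g_1,\ldots,g_T \in \RE^p$, each close to a signed
basis vector.

In round $j$, the set $I = \{ i \le p : \mu^j_i + \mu^j_{i+p} \le 2/p \}$ has at least $p/2$
elements. Let $\RE^I \subset \RE^p$ be the space of vectors supported on $I$ and let
\begin{displaymath}
 F = \{ g \in \RE^I : Eg \in V_j ,\; g \perp g_1,\ldots,g_{j-1} \} \;.
\end{displaymath}
The orthogonal projector $\Pi$ onto the orthogonal complement of $F$ in $\RE^I$ has rank at
most $2j$, so $\sum_{i \in I} \|\Pi e_i\|^2 \le 2j$. Since $p \ge 8T$, there is an
$i_j \in I$ for which $h_j = \Pi e_{i_j}$ satisfies
\begin{displaymath}
 \|h_j\|^2 \le 4j/p \le 1/2 \;.
\end{displaymath}
Choose $s_j \in \{-1,1\}$ with $s_j h_j^\top \sum_{l<j} s_l h_l \le 0$ and set
\begin{displaymath}
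 g_j = s_j (e_{i_j} - h_j) \in F \;, \qquad w_j = 3T \, Eg_j / \|g_j\|^2 \in V_j \;.
\end{displaymath}
We have $\|g_j\|^2 = 1 - \|h_j\|^2 \ge 1/2$. As $g_j$ is supported on $I$, the left side
of~\eqref{eq:small} is at most $9T^2 (2/p)/\|g_j\|^2 \le \sigma^2$.

The choice of signs gives
$\|\sum_j s_j h_j\|^2 \le \sum_j \|h_j\|^2 \le 2T(T+1)/p$. Therefore
\begin{displaymath}
 \Big\| \sum_j g_j \Big\|_1 \le T + \sqrt p \, \Big\| \sum_j s_j h_j \Big\| \le 3T \;.
\end{displaymath}
The image $E^\top \SCal$ is the unit $\ell_1$ ball of $\RE^p$, so some $\pi \in \SCal$ has
$E^\top \pi = \frac1{3T} \sum_j g_j$. Orthogonality of the $g_j$ now gives
$\pi^\top w_j = 1$.
\end{proof}

\subsection{Indistinguishable families of plants}

\begin{theorem} \label{th:lower}
Let $T \ge 1$, $K \ge 16T$ and $\eta = K/(400T^3)$. Consider a deterministic Riccati method
that makes at most $T$ solves. There are two families of $K$ plants of the
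form~\eqref{eq:integrators} on which the method receives identical answers, and hence returns
the same control $\hat v$, with the following properties.
\begin{enumerate}
 \item[(a)] For the first family, $J(\hat v) \ge J(0) = 1 > (1+\eta) J^*$.
 \item[(b)] For the second family, $J^* = 1$, and $(1+\eta)\varphi(\mu) < J^*$ for every
  $\mu$ that the method used with $\xi = \mathbf{x}_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\eps \ge K^{-2}$ and $T \le \frac1{16}(K/\eps)^{1/3}$, then $K \ge 16T$ and
$\eta \ge \eps$. Part~(a) thus gives the lower bound in~\eqref{eq:summary}. Part~(b) gives
the corresponding bound for maximizing $\varphi$ over the simplex, because a method that
returns a weight vector can evaluate it with one more solve. Together, the two parts show
that even the value $J^*$ remains undetermined by a factor $1+\eta$.
\end{remark}

\begin{remark}
Time-varying gains can be traded for inputs. The costs~\eqref{eq:intcost} also arise from
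time-invariant scalar integrators with $m = T+1$ inputs and $N = 1$, and the proof applies to
them without change.
\end{remark}

\begin{remark}
With $K = 400(N-1)^3$ single-input plants, $N-1$ solves do not guarantee a cost within a
factor two of the optimum. The dependence $d^{1/3}$ on the number of decision variables,
obtained in~\cite{JLS,MP} from Lewis weights, is therefore out of reach for deterministic
Riccati methods.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By adding solves if necessary, assume that there are exactly $T$ of them, with inputs
$(\mu^j,\xi^j)$. Write $M_j = \Diag(\mu^j)$. The $j$-th solve minimizes
\begin{equation} \label{eq:weighted}
 (\xi^j - Bv)^\top M_j (\xi^j - Bv) + \|v\|^2 \;,
\end{equation}
and its minimizer is characterized by
\begin{equation} \label{eq:stationary}
 v = B^\top \lambda_j \;, \qquad \lambda_j = M_j (\xi^j - Bv) \;.
\end{equation}
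We choose $b_j$ after seeing the $j$-th input, and answer with the minimizer
of~\eqref{eq:weighted} subject to $v_{j+1} = \cdots = v_{T+1} = 0$. This control, its
trajectories and costs, and the costate $2\lambda_j$ involve only $b_1,\ldots,b_j$.
By~\eqref{eq:stationary}, the answer is correct for the final matrix $B$ provided that
\begin{equation} \label{eq:consistent}
 b_k \perp \lambda_j \quad \text{for all } k > j \;.
\end{equation}

\emph{The first $T$ columns.} Along with the columns we construct numbers
$\bar v_j \in [\sigma,2\sigma]$ such that
\begin{equation} \label{eq:invariant}
 d_j := \one - \sum_{k \le j} \bar v_k b_k \quad \text{is orthogonal to }
 \lambda_1,\ldots,\lambda_j \;.
\end{equation}
We start from $d_0 = \one$. In round $j$, let $\tilde B = [\,b_1 \ \cdots \ b_{j-1}\,]$ and
\begin{displaymath}
 S = M_j - M_j \tilde B (I + \tilde B^\top M_j \tilde B)^{-1} \tilde B^\top M_j \;,
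\end{displaymath}
with $S = M_1$ for $j = 1$. For any $x \in \RE^K$, the minimum of
$(x - \tilde B \tilde v)^\top M_j (x - \tilde B \tilde v) + \|\tilde v\|^2$ is $x^\top S x$,
and $M_j(x - \tilde B \tilde v) = Sx$ at the minimizer. In particular $0 \le S \le M_j$.

Let $V_j$ be the orthogonal complement of the $j+1$ vectors
\begin{displaymath}
 \lambda_1, \ldots, \lambda_{j-1}, \quad S\xi^j, \quad S d_{j-1} \;.
\end{displaymath}
Take $w_j \in V_j$ from Lemma~\ref{lem:select} and define
\begin{displaymath}
 b_j = \frac{d_{j-1} - w_j}{\sigma} \;, \qquad
 \bar v_j = \sigma + \frac{w_j^\top S w_j}{\sigma} \;.
\end{displaymath}
Inequality~\eqref{eq:small} gives $\bar v_j \in [\sigma,2\sigma]$. Both $d_{j-1}$ and $w_j$
are orthogonal to $\lambda_1,\ldots,\lambda_{j-1}$, and hence so are $b_j$ and $d_j$.

It remains to check that $d_j \perp \lambda_j$. Let $\tau$ be the $j$-th level of the control
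returned in this round. Then $\lambda_j = S(\xi^j - \tau b_j)$ and
$b_j^\top \lambda_j = \tau$. Since $w_j$ is orthogonal to $S\xi^j$ and $Sd_{j-1}$,
\begin{displaymath}
 w_j^\top \lambda_j = -\tau \, w_j^\top S b_j = \tau \, w_j^\top S w_j / \sigma \;.
\end{displaymath}
It follows that
\begin{displaymath}
 d_{j-1}^\top \lambda_j = (\sigma b_j + w_j)^\top \lambda_j = \tau \bar v_j
 = \bar v_j \, b_j^\top \lambda_j \;,
\end{displaymath}
which proves~\eqref{eq:invariant}.

\emph{The last column.} Set $b_{T+1} = \theta d_T/\sigma$ with $\theta \in \{-1,0,1\}$.
Condition~\eqref{eq:consistent} holds for all three values, so the answers and $\hat v$ do
not depend on $\theta$. For the first family choose $\theta = \pm1$ with
$\theta \hat v_{T+1} \le 0$. For the second choose $\theta = 0$.

\emph{The costs.} Let $\pi$ be given by Lemma~\ref{lem:select}. From $\pi^\top d_0 = 1$ and
$\pi^\top w_j = 1$ we obtain, by induction, $\pi^\top b_j = 0$ and $\pi^\top d_j = 1$ for
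$j \le T$. Thus
\begin{displaymath}
 \pi^\top (\one - Bv) = 1 - \theta v_{T+1}/\sigma \;.
\end{displaymath}
Whenever $\theta v_{T+1} \le 0$, some plant therefore ends at a state of at least one, and
$J(v) \ge 1 = J(0)$. This proves $J(\hat v) \ge 1$ for the first family and $J^* = 1$ for the
second.

For the first family put $\bar v_{T+1} = \theta\sigma$. Then $B\bar v = \one$ and, since
$p \ge 8K/17$,
\begin{displaymath}
 \|\bar v\|^2 \le (4T+1)\sigma^2 \le 180 T^3/p < 1/\eta \;.
\end{displaymath}
Under the control $\gamma \bar v$, every plant has cost
$(1-\gamma)^2 + \gamma^2 \|\bar v\|^2$. Minimizing over $\gamma$ gives
\begin{displaymath}
 J^* \le \frac1{1 + \|\bar v\|^{-2}} < \frac1{1+\eta} \;,
\end{displaymath}
which completes~(a). Finally, the values $\varphi(\mu)$ observed by the method are the same
for both families, and for the first they are at most its $J^*$. This completes~(b).
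\end{proof}

\section{Attaining the Bound} \label{sec:upper}

In this section the plants~\eqref{eq:plants} are arbitrary and every solve uses
$\xi = \mathbf{x}_0$. From a solve at $\mu$ we keep only the control $v(\mu)$ and the vector
$r = r(\mu)$ with entries $r_\alpha = \sqrt{W^\alpha(v(\mu))}$.

\subsection{Effect of a change of weights}

The following inequality is the multi-model form of~\cite[Lemma~4.3]{EV}. Its proof is short,
so we include it.

\begin{lemma} \label{lem:change}
For positive vectors $\mu, \nu \in \RE^K$ and $r = r(\mu)$,
\begin{displaymath}
 \varphi(\nu) \ge \sum_\alpha \Big( 2\mu_\alpha - \frac{\mu_\alpha^2}{\nu_\alpha} \Big)
 r_\alpha^2 \;.
\end{displaymath}
\end{lemma}

\begin{proof}
Let $\bar y^\alpha = y^\alpha(v(\mu))$, with $y^\alpha$ as in~\eqref{eq:norm}. Stationarity
of $v(\mu)$ says that
$\sum_\alpha \mu_\alpha \langle \bar y^\alpha, y^\alpha(v) \rangle
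= \sum_\alpha \mu_\alpha r_\alpha^2$ for every $v$. Now sum the inequalities
$\nu_\alpha \|y^\alpha(v)\|^2 \ge 2\mu_\alpha \langle \bar y^\alpha, y^\alpha(v) \rangle
- \mu_\alpha^2 r_\alpha^2/\nu_\alpha$ and minimize over $v$.
\end{proof}

\subsection{Numerical Algorithm}

The algorithm is a mirror ascent with an adaptive step. As in the width reduction
of~\cite{CKMST}, a step that has to be short is compensated by a large increase of $\varphi$.
With $\beta = 1/\ln K$, the regularizer is
\begin{displaymath}
 H(\mu) = \frac2{\sqrt K} \sum_\alpha \sqrt{\mu_\alpha}
 + \beta \sum_\alpha \mu_\alpha \ln\frac1{\mu_\alpha} \;,
\end{displaymath}
so that $0 \le H \le 3$ on $\SCal$. The square-root term comes from bandit
problems~\cite{AB} and was used for min-max weights in~\cite{Soma}.

For $g \in \RE^K$ let $U(g)$ be the maximum of $g^\top\mu + H(\mu)$ over $\SCal$, and let
$\mu[g]$ be the maximizer. It is positive and satisfies
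\begin{equation} \label{eq:mirror}
 \frac1{\sqrt{K\mu_\alpha}} + \beta \ln\frac1{\mu_\alpha} = \kappa(g) - g_\alpha \;,
\end{equation}
where the scalar $\kappa(g)$ is determined by $\sum_\alpha \mu_\alpha = 1$. The left side
decreases strictly in $\mu_\alpha$. Hence $\mu[g]$ and $\kappa(g)$ are continuous, and
$\kappa$ is nondecreasing in each $g_\alpha$. Also $\kappa(0) = 2$, and
averaging~\eqref{eq:mirror} with the weights $\mu[g]$ gives $\kappa(g) \le U(g)$.

The algorithm runs as follows.
\begin{enumerate}
 \item Set $g^0 = 0$, $\Sigma_0 = 0$ and $j = 1$.
 \item Make a solve at $\mu^j = \mu[g^{j-1}]$, obtaining $v^j$, $r^j$ and
  $\varphi_j = \varphi(\mu^j)$.
 \item Let $a_j$ be the smallest $a > 0$ at which one of the following holds:
  \begin{enumerate}
   \item[(i)] $a \sqrt{\varphi_j} = \beta/2$;
   \item[(ii)] $\kappa(g^{j-1} + a r^j) - \kappa(g^{j-1}) = \beta/2$;
   \item[(iii)] $\mu_\alpha[g^{j-1} + a r^j] = 2\mu^j_\alpha$ for some $\alpha$.
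  \end{enumerate}
 \item Set $g^j = g^{j-1} + a_j r^j$, $\Sigma_j = \Sigma_{j-1} + a_j$ and
  $\hat v^j = \Sigma_j^{-1} \sum_{l \le j} a_l v^l$.
 \item If $\Sigma_j \sqrt{\varphi_j} \ge 9/\eps$, return $\hat v = \hat v^j$ and
  $\hat\mu = \mu^j$. Otherwise repeat from step~2 with $j+1$ in place of $j$.
\end{enumerate}
Step~3 is a scalar search that needs no solve. It is well defined because $J^* > 0$ and
$\mu^j > 0$ imply $\varphi_j > 0$.

\begin{theorem} \label{th:alg}
For every family of $K \ge 2$ plants and every $\eps \in (0,1]$, the algorithm stops after at
most $74(K/\eps)^{1/3} + 50\eps^{-1}\ln K + 1$ solves, and
\begin{displaymath}
 J(\hat v) \le (1+\eps)\varphi(\hat\mu) \le (1+\eps)J^* \;.
\end{displaymath}
\end{theorem}

\begin{remark}
For $K^{-1/2}(\ln K)^{3/2} \le \eps \le 1$ we have $\eps^{-1}\ln K \le (K/\eps)^{1/3}$. In
this range, $T^*(K,\eps)$ equals $(K/\eps)^{1/3}$ up to absolute constants.
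\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Fix an iteration and drop the index $j$ from $\mu^j$, $r^j$ and $a_j$. Let $\nu = \mu[g^j]$,
and define $\Delta_\alpha$ and $c$ by
\begin{displaymath}
 \nu_\alpha = \mu_\alpha(1 + \Delta_\alpha) \;, \qquad ac = \kappa(g^j) - \kappa(g^{j-1}) \;.
\end{displaymath}
Then $\sum_\alpha \mu_\alpha \Delta_\alpha = 0$. Step~3 ensures $-1 < \Delta_\alpha \le 1$,
$0 \le ac \le \beta/2$ and $a\sqrt{\varphi_j} \le \beta/2$. Subtracting two instances
of~\eqref{eq:mirror} gives
\begin{equation} \label{eq:step}
 a(r_\alpha - c) = \frac{1 - (1+\Delta_\alpha)^{-1/2}}{\sqrt{K\mu_\alpha}}
 + \beta \ln(1+\Delta_\alpha) \;.
\end{equation}

\emph{Progress of the weights.} By Lemma~\ref{lem:change},
\begin{equation} \label{eq:gain}
 \varphi(\nu) - \varphi(\mu) \ge \sum_\alpha \mu_\alpha \Delta_\alpha
 \Big( \frac{r_\alpha^2}{1+\Delta_\alpha} - c^2 \Big) \;.
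\end{equation}
If $\Delta_\alpha \ge 0$, the right side of~\eqref{eq:step} is at least
$\beta\Delta_\alpha/2 \ge ac\Delta_\alpha$, so $r_\alpha \ge c(1+\Delta_\alpha)$. If
$\Delta_\alpha < 0$, it is at most $\beta\Delta_\alpha \le ac\Delta_\alpha$, so
$0 \le r_\alpha \le c(1+\Delta_\alpha)$. Every term of~\eqref{eq:gain} is therefore
nonnegative, and $\varphi_j$ is nondecreasing in $j$.

In case~(iii) some $\Delta_\alpha$ equals one. For this plant $r_\alpha \ge 2c$, so
$r_\alpha^2/2 - c^2 \ge (r_\alpha - c)^2/2$. Equations~\eqref{eq:step} and~\eqref{eq:gain}
then yield
\begin{equation} \label{eq:biggain}
 \varphi(\nu) - \varphi(\mu) \ge \frac{(1 - 2^{-1/2})^2}{2Ka^2} \ge \frac1{24Ka^2} \;.
\end{equation}

\emph{Quality of the averaged control.} Let $X = \sum_\alpha \mu_\alpha \Delta_\alpha^2$.
Optimality of $\mu$ for $g^{j-1}$ and concavity of the square-root term of $H$ give
\begin{displaymath}
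 (g^{j-1})^\top \nu + H(\nu) \le U(g^{j-1})
 - \beta \sum_\alpha \nu_\alpha \ln\frac{\nu_\alpha}{\mu_\alpha}
 \le U(g^{j-1}) - \frac{\beta X}4 \;,
\end{displaymath}
where we used $(1+\Delta)\ln(1+\Delta) - \Delta \ge \Delta^2/4$ on $(-1,1]$. By the
Cauchy--Schwarz inequality,
\begin{displaymath}
 a \, r^\top \nu \le a\sqrt{\varphi_j(1+X)} \le a\sqrt{\varphi_j} + \beta X/4 \;.
\end{displaymath}
Adding the two gives $U(g^j) \le U(g^{j-1}) + a_j\sqrt{\varphi_j}$, and hence
$U(g^j) \le 3 + \Sigma_j\sqrt{\varphi_j}$. Convexity of $\sqrt{W^\alpha}$ and the bound
$\max_\alpha g_\alpha \le U(g)$ now imply
\begin{equation} \label{eq:gap}
 \sqrt{J^*} \le \sqrt{J(\hat v^j)} \le \frac{\max_\alpha g^j_\alpha}{\Sigma_j}
 \le \sqrt{\varphi_j} + \frac3{\Sigma_j} \;.
\end{equation}
At termination, $J(\hat v) \le (1+\eps/3)^2\varphi_j \le (1+\eps)\varphi_j$.

\emph{Number of iterations.} Scaling all costs does not change the weights $\mu^j$ or the
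stopping time, so assume $J^* = 1$. By~\eqref{eq:gap}, each iteration at which the algorithm
does not stop has $\Sigma_j \le \Sigma_j\sqrt{\varphi_j} + 3 < 12/\eps$. We count these
iterations by cases.

In case~(i), $a_j \ge \beta/2$. This happens at most $24\eps^{-1}\ln K$ times.

In case~(ii), $\kappa$ grows by $\beta/2$. Its total growth is at most
$U(g^j) - 2 \le 1 + \Sigma_j \le 13/\eps$, so this happens at most $26\eps^{-1}\ln K$ times.

For case~(iii), consider the iterations of this kind with
$\Sigma_j \in (\Lambda/2,\Lambda]$. Their steps satisfy $\sum a_j \le \Lambda$. At the first
of them, \eqref{eq:gap} gives $1 - \varphi_j \le 2(1 - \sqrt{\varphi_j}) \le 12/\Lambda$.
Thus~\eqref{eq:biggain} implies $\sum a_j^{-2} \le 288K/\Lambda$. By H\"older's inequality,
their number is at most
\begin{displaymath}
 \Big( \sum a_j \Big)^{2/3} \Big( \sum a_j^{-2} \Big)^{1/3} \le (288K\Lambda)^{1/3} \;.
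\end{displaymath}
Summing over $\Lambda = 2^{-i} \cdot 12/\eps$, $i \ge 0$, gives at most
$(3456K/\eps)^{1/3}/(1 - 2^{-1/3}) \le 74(K/\eps)^{1/3}$.
\end{proof}

\subsection{High accuracy}

For small $\eps$ the term $\eps^{-1}\ln K$ dominates, which might suggest that
Theorem~\ref{th:lower} can be strengthened there. The next result rules this out, up to
logarithms. Its method evaluates Gaussian integrals of convex programs between solves and is
not meant for practical use. The proof is in the Appendix.

\begin{theorem} \label{th:full}
There is an absolute constant $C$ such that, for $K \ge 2$ and $K^{-2} \le \eps \le 1$, a
deterministic Riccati method returns $\hat v$ and $\hat\mu \in \SCal$ with
$J(\hat v) \le (1+\eps)\varphi(\hat\mu)$ after at most $C(K\ln^2K/\eps)^{1/3}$ solves, on every
family of $K$ plants.
\end{theorem}

\section{An example for randomized methods}

The families of Theorem~\ref{th:lower} depend on the exact weights that the method chooses,
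so the proof does not cover randomized methods. We now give an explicit family that does
cover them when the solves are inexact. A solver has \emph{tolerance} $\zeta \in (0,1/2]$
if, given $\mu$, it returns some control $v$ with
$\sum_\alpha \mu_\alpha W^\alpha(v) \le (1+\zeta)\varphi(\mu)$, together with the
trajectories from $x_0$ and the costs of that control.

\begin{example} \label{ex:chain}
Fix an integer $L \le K/2$, distinct plants $\alpha_1,\ldots,\alpha_L$ and a sign $\theta$.
Take $n = 2$, $m = 1$, $A^\alpha = 0$, $x_0 = (1,0)$, $Q = 0$, $G = 2I$ and $R = 2\rho$, where
$\rho = L^2/K$, with $N = L+1$ unit intervals. Write $z_k = v_k$ for $k \le L$ and
$z_{L+1} = \theta v_{L+1}$. Choose piecewise constant gains so that plant $\alpha_k$ ends at
$(1 - z_1,\, L(z_k - z_{k+1}))$ and every other plant ends at $(1 - z_1,\, 0)$.

The control $z = \one$ shows that $J^* \le \rho(L+1) \le 2L^3/K$. On the other hand, if
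$z_{L+1} \le 0$, then
\begin{displaymath}
 1 \le (1 - z_1) + \sum_{k=1}^L (z_k - z_{k+1}) \le 2\sqrt{J(v)} \;.
\end{displaymath}
A control whose last level does not have the sign $\theta$ thus has
$J(v)/J^* \ge K/(8L^3)$.
\end{example}

\begin{proposition} \label{prop:random}
Let $h = O(\ln(1/\zeta))$ be the least integer with $4(4/5)^{2(h-1)} \le \zeta$. For every
randomized method that makes at most $T \ge 1$ solves from $\mathbf{x}_0$, there are a family
of $K$ plants and a solver of tolerance $\zeta$ such that, with probability at least $3/8$,
\begin{displaymath}
 J(\hat v) \ge \frac{K}{(16hT)^3} \, J^* \;.
\end{displaymath}
\end{proposition}

\begin{proof}
Let $L = 8hT$. We may assume $K \ge 8L^3$, as the claim is otherwise trivial. Draw
$\alpha_1,\ldots,\alpha_L$ and $\theta$ in Example~\ref{ex:chain} uniformly at random. The
weighted cost is
\begin{displaymath}
 (1 - z_1)^2 + \sum_{k=1}^L c_k (z_k - z_{k+1})^2 + \rho\|z\|^2 \;, \qquad
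 c_k = L^2 \mu_{\alpha_k} \;.
\end{displaymath}
Eliminating the variables backwards shows that the minimizer satisfies
$z_{k+1} = z_k c_k/(c_k + Y_k)$ for some $Y_k \ge \rho$. Call $k$ \emph{light} if
$\mu_{\alpha_k} \le 4/K$. Then $c_k \le 4\rho$ and $|z_{k+1}| \le \frac45 |z_k|$. If $k$ is
light and is preceded by at least $h-1$ light indices, setting $z_{k+1},\ldots,z_{L+1}$ to
zero raises the weighted cost by at most
\begin{displaymath}
 c_k z_k^2 \le 4(4/5)^{2(h-1)} \rho z_1^2 \le \zeta \varphi(\mu) \;.
\end{displaymath}

The solver inspects $\alpha_1,\alpha_2,\ldots$ in order, resuming at each solve where it last
stopped. It stops at the $h$-th new index $k$ that is light for the current $\mu$, and returns
the best control with $z_{k+1} = \cdots = z_{L+1} = 0$. This answer meets the tolerance and
depends only on $\alpha_1,\ldots,\alpha_k$. If the solver runs out of indices, it answers
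exactly.

Given the past, the next plant inspected is uniform among at least $K/2$ plants, and fewer
than $K/4$ plants have weight above $4/K$. Each new index is therefore light with probability
at least $1/2$, and the expected number inspected is at most $2hT = L/4$. By Markov's
inequality, the solver runs out with probability at most $1/4$. Otherwise $\hat v$ is
independent of $\theta$, and $\theta \hat v_{L+1} \le 0$ with probability at least $1/2$. The
claim thus holds on average over the families, and hence for one of them.
\end{proof}

\section{Conclusions}

Splitting the min-max problem into a Riccati equation and a search over the simplex has a
price that no deterministic search avoids. For $K^{-2} \le \eps \le 1$, the worst-case number
of solves is $(K/\eps)^{1/3}$ up to a factor of order $(\ln K)^{2/3}$, and up to absolute
constants when $\eps \ge K^{-1/2}(\ln K)^{3/2}$. Scalar integrators already force this number.
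Conversely, for fixed $\eps$ and large $K$, the whole problem can be solved with fewer Riccati
solves than a single finite-difference gradient takes.

We have not determined whether the logarithmic factor is necessary at high accuracy. For
randomized methods, Proposition~\ref{prop:random} gives the dependence on $K$ only, and only
with inexact solves. Their complexity with exact solves, and its dependence on $\eps$, are
not settled here.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We prove Theorem~\ref{th:full} with an accelerated level method~\cite{Lan} whose centers are
Steiner points. This combination, the rejection of long moves and the proof of
Lemma~\ref{lem:center}(b) follow~\cite{Loginov}; see also~\cite{Chasing,MG}. Those results
assume Euclidean smoothness or Lipschitz bounds, which $\varphi$ does not have uniformly.
Lemma~\ref{lem:step} takes their place, and a square-root term in the definition of the center
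keeps the weights large enough for that lemma to be useful.

For positive $q \in \RE^K$ write $F(q) = \varphi(q) - \one^\top q$.

\begin{lemma} \label{lem:step}
Let $q > 0$, $z, z' \in \SCal$ and $\tau \in (0,1)$. Put $\mu = (1-\tau)q + \tau z$,
$\nu = (1-\tau)q + \tau z'$, $r = r(\mu)$ and
$q'_\alpha = \max\{\nu_\alpha, \mu_\alpha r_\alpha\}$. If $r^\top z' \ge 1$, then
\begin{displaymath}
 F(q') \ge (1-\tau)F(q) - \tau^2 \sum_\alpha \frac{(z'_\alpha - z_\alpha)^2}{\mu_\alpha} \;.
\end{displaymath}
\end{lemma}

\begin{proof}
We omit the index $\alpha$. Lemma~\ref{lem:change} gives
\begin{displaymath}
 F(q') \ge \sum \Big[ 2\mu r(r-1) - \frac{(q' - \mu r)^2}{q'} \Big] \;.
\end{displaymath}
We claim that, in each coordinate,
\begin{displaymath}
 \frac{(q' - \mu r)^2}{q'} \le \frac{(\nu - \mu r)^2}{\mu} + \tau z (r-1)^2 \;.
\end{displaymath}
This is clear if $q' = \mu r$ or $q' = \nu \ge \mu$. Otherwise $\mu r < q' = \nu < \mu$. Then
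$0 < \nu - \mu r \le \nu(1-r)$ and $\mu - \nu \le \tau z$, so
$(\nu - \mu r)^2(1/\nu - 1/\mu) \le \tau z(r-1)^2$, as claimed. Next, expanding both sides
verifies
\begin{multline*}
 2\mu r(r-1) - \frac{(\nu - \mu r)^2}{\mu} - \tau z(r-1)^2 \\
 = (1-\tau)q(r^2-1) + 2\tau z'(r-1) - \frac{\tau^2(z'-z)^2}{\mu} \;.
\end{multline*}
Sum over the coordinates and use $\sum q r^2 \ge \varphi(q)$ and $\sum z'(r-1) \ge 0$.
\end{proof}

Let $\gamma$ be a standard Gaussian vector in $\RE^K$ and put $\rho_l = 2\sqrt{\ln(2l)}$. The
largest absolute value among $l$ standard Gaussian variables, independent or not, has $L^2$
norm at most $\rho_l$. This follows from Jensen's inequality and
$\EE e^{\gamma_1^2/4} = \sqrt2$.

Fix a positive vector $q^0$ and the norm $|z| = (\sum_\alpha z_\alpha^2/q^0_\alpha)^{1/2}$.
Consider nonempty compact convex sets $Z \subset \SCal$ with
\begin{equation} \label{eq:radius}
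 \sum_\alpha z_\alpha \big/ \sqrt{q^0_\alpha} \le 2\sqrt K \quad \text{for all } z \in Z \;.
\end{equation}
For such a set define
\begin{displaymath}
 h_Z(\gamma) = \max_{z \in Z} \sum_\alpha
 \Big( \frac{\gamma_\alpha z_\alpha}{\sqrt{q^0_\alpha}} + 16\rho_K \sqrt{z_\alpha} \Big) \;.
\end{displaymath}
The maximizer is unique by strict concavity. We call its expectation $c(Z) \in Z$ the
\emph{center} of $Z$.

\begin{lemma} \label{lem:center}
\begin{enumerate}
 \item[(a)] Every $z' \in Z$ satisfies
  $\sum_\alpha z'_\alpha/\sqrt{c_\alpha(Z)} \le \frac32\sqrt K$, where terms with
  $z'_\alpha = 0$ are omitted.
 \item[(b)] For such sets $Z_0 \supset Z_1 \supset \cdots \supset Z_l$, we have
  $\sum_{i=1}^l |c(Z_i) - c(Z_{i-1})| \le 20\sqrt K \rho_K \rho_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At the maximizer $z$, the derivative in the direction $z' - z$ is nonpositive. This forces
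$z_\alpha > 0$ whenever $z'_\alpha > 0$ and, with~\eqref{eq:radius}, gives
\begin{displaymath}
 8\rho_K \Big( \sum_\alpha \frac{z'_\alpha}{\sqrt{z_\alpha}}
 - \sum_\alpha \sqrt{z_\alpha} \Big) \le 4\sqrt K \|\gamma\|_\infty \;.
\end{displaymath}
Use $\sum_\alpha \sqrt{z_\alpha} \le \sqrt K$, take expectations and apply Jensen's inequality.

(b) The function $h_Z$ is Lipschitz, with partial derivatives $z_\alpha/\sqrt{q^0_\alpha}$ at
the maximizer $z$. Gaussian integration by parts gives
$c_\alpha(Z)/\sqrt{q^0_\alpha} = \EE[\gamma_\alpha h_Z(\gamma)]$. Hence there are unit vectors
$u_i$ with
\begin{displaymath}
 |c(Z_i) - c(Z_{i-1})| = \EE \big[ (u_i^\top\gamma)(h_{Z_{i-1}} - h_{Z_i}) \big] \;.
\end{displaymath}
The differences $h_{Z_{i-1}} - h_{Z_i}$ are nonnegative, so the sum over $i$ is at most
$\EE[\max_i |u_i^\top\gamma| \, (h_{Z_0} - h_{Z_l})]$. By~\eqref{eq:radius},
$h_{Z_0} - h_{Z_l} \le \sqrt K(4\|\gamma\|_\infty + 16\rho_K)$. The Cauchy--Schwarz inequality
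finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:full}]
We first build a test. Given $\omega_* \in [K^{-2}/6, 1]$, it finds either a control with
$J \le 1$ or a $\mu \in \SCal$ with $\varphi(\mu) \ge 1 - \omega_*$, using
$O((K\ln^2K/\omega_*)^{1/3})$ solves.

Let $Z$ be the set of $z \in \SCal$ with $r^\top z \ge 1$ for all vectors $r$ obtained so far
in the test. If $Z$ becomes empty, the minimax theorem provides a convex combination of these
vectors with all entries below one. By convexity of $\sqrt{W^\alpha}$, the same combination of
the controls has $J \le 1$, and the test stops. From now on assume that $Z$ stays nonempty.

The test works in stages. A stage with parameter $\omega$ starts from a positive $q^0$ such
that
\begin{equation} \label{eq:stage}
 \one^\top q^0 \ge 1 \;, \qquad F(q^0) \ge -\omega \;, \qquad
 \text{\eqref{eq:radius} holds} \;.
\end{equation}
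The uniform vector satisfies this with $\omega = 1$. Let $\ell \ge 4$ be the least integer
such that
\begin{displaymath}
 \ell^3 \ge 128 D^2/\omega \;, \qquad \text{where } D = 20\sqrt K \rho_K \rho_{2\ell} \;.
\end{displaymath}
For $\omega \ge K^{-2}/6$ we have $\ell = O((K\ln^2K/\omega)^{1/3})$. Put $\tau = 2/\ell$, so
that $1/16 \le (1-\tau)^\ell \le 1/7$.

Starting from $q = q^0$, repeat the following step. Take $z = c(Z)$, make a solve at
$\mu = (1-\tau)q + \tau z$, update $Z$, and let $z'$ be the new center. If
$|z' - z| \le D/\ell$, accept the step and replace $q$ by the vector $q'$ of
Lemma~\ref{lem:step}. Otherwise keep $q$. The stage ends after $\ell$ accepted steps. By
Lemma~\ref{lem:center}(b), this takes at most $2\ell$ solves.

Every accepted step has $\mu \ge q^0/16$, so Lemma~\ref{lem:step} gives
$F(q') \ge (1-\tau)F(q) - 16\tau^2D^2/\ell^2$. At the end of the stage,
\begin{displaymath}
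 F(q) \ge -\frac\omega7 - \frac{32D^2}{\ell^3} \ge -\frac\omega2 \;.
\end{displaymath}
The inequality $\one^\top q \ge 1$ is preserved. Moreover $q \ge \frac67 \bar c$, where
$\bar c$ is a convex combination of centers of sets that contain the final $Z$. By
Lemma~\ref{lem:center}(a) and convexity of $x \mapsto x^{-1/2}$,
\begin{displaymath}
 \sum_\alpha z_\alpha/\sqrt{q_\alpha} \le \sqrt{7/6} \cdot \tfrac32 \sqrt K \le 2\sqrt K
 \quad \text{for all } z \in Z \;.
\end{displaymath}
Thus $q$ satisfies~\eqref{eq:stage} with $\omega/2$ and can start the next stage. Once the
parameter is at most $\omega_*$, the vector $\mu = q/\one^\top q$ has
$\varphi(\mu) = 1 + F(q)/\one^\top q \ge 1 - \omega_*$. The bounds on the stage lengths form a
geometric series, which gives the stated cost of the test.

It remains to locate $J^*$. Theorem~\ref{th:alg} with accuracy one gives, in $O(K^{1/3})$
solves, a weight vector and a control that certify $J_- \le J^* \le J_+$ with
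$J_+ \le 2J_-$. While $J_+ - J_- > \eps J_-$, divide all costs by $\bar J = (J_- + J_+)/2$ and
run the test with $\omega_* = (J_+ - J_-)/(4\bar J) \ge \eps/6$. Either outcome provides a new
certificate and reduces $J_+ - J_-$ to at most $3/4$ of its value. Since
$J^*/2 \le \bar J \le 2J^*$ throughout, the costs of the tests are again bounded by a geometric
series, with sum $O((K\ln^2K/\eps)^{1/3})$. The final certificates are the required $\hat\mu$
and $\hat v$.
\end{proof}

\end{document}
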